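\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vr}{\mathrm{v}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Risk aversion and the curse of dimensionality:\\ The complexity of renewing CAT bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer may hold up to $\kappa$ CAT bonds of fixed maturity. We ask whether the exponential cost in $\kappa$ of dynamic programming can be avoided. Under risk neutrality, the problem splits into $\kappa$ problems with one bond. For every increasing concave utility with at most exponential growth and a negative second derivative at the initial wealth, we prove that approximating the optimal certainty equivalent is PSPACE-hard, in continuous and in discrete time. The season and the price curves are part of the input, but the bonds are identical, their coupon is fair, the market has two states and no parameter is unknown. For exponential utility, $T$ discrete dates and a fixed $\kappa\ge2$, we give a scheme whose running time is of order $T^\kappa$, up to factors polynomial in $\log T$ and in the number of digits. This is one power less than the size of the natural grid. Under the Strong Exponential Time Hypothesis, the exponent $\kappa$ is optimal.
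\end{abstract}

\section{Introduction}

An insurer exposed to natural disasters can pass a part of its risk to the market by issuing CAT bonds, see e.g.\ \cite{cummins}. Such a bond protects the issuer until its maturity $\ell$, or until the first event that triggers it. Baradel \cite{baradel} treats the choice of the issue dates as an impulse control problem, in which at most $\kappa$ bonds run together and unknown parameters are learned over time.

The state of this problem contains the age of each running bond. If the horizon $T$ and the maturity $\ell$ are counted in time steps, the grid therefore has at least of order $T\ell^\kappa$ nodes. The computations of \cite{baradel} use $\kappa=2$ and take up to five days. The last section of that paper singles out the growth in $\kappa$ as an obstacle to applications.

It is not clear that this obstacle belongs to the problem rather than to the method. The bonds may all be alike, they react to the same events, and a catastrophe only sees how many of them are running. For a risk neutral insurer, one bond is as easy to manage as a thousand. One may thus hope for an index rule, for a short summary of the ages, or for a small neural network.

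The aim of this paper is to settle this question in the worst case. For a large class of risk averse utilities, including the exponential utility of \cite{baradel}, we show that the value is PSPACE-hard to approximate (Theorem \ref{pspace}). Nearly optimal policies cannot always be represented by circuits of polynomial size, unless PSPACE${}={}$MA. For exponential utility in discrete time, we also identify the exponent (Theorem \ref{exponent}): one dimension of the grid can be removed, and no more under the Strong Exponential Time Hypothesis (SETH). The lower bounds use no learning and no choice of layer.

The reason can be seen in a simulation of \cite[Section 7]{baradel}, where two bonds that were separated by a hurricane keep distinct renewal dates afterwards. A bond renewed without interruption keeps its issue date modulo $\ell$, and this date can only be changed safely out of season. The renewal calendar is therefore a memory, and risk aversion makes its cells interact. Suppose that a hard market raises both the premium income and the cost of issuing at certain dates. The two effects cancel exactly when the right number of bonds fall due at these dates. Hedging the renewal risk then amounts to solving equations in the calendar.

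General lower bounds do not cover this situation. The oracle bounds of \cite{chow} concern arbitrary transition kernels in high dimension, whereas our data are a few functions of time. Hardness is known for restless bandits \cite{pt}, inventory control \cite{halman} and stochastic scheduling \cite{moseley}, which are different models. Our controlled objects are identical and carry no data of their own. The use of a zero variance to enforce a linear equation appears in the NP-hardness proofs of \cite{mannor} for mean-variance decision processes. We start from stochastic satisfiability \cite{papadimitriou,shamir,cfls} and from the splitting of variables of \cite{williams,patrascu}. Impulse control with several pending orders has a similar state space \cite{bruder}, and recent work such as \cite{medina} studies the design of the payoff of a bond. We know of no earlier lower bound for the issue of CAT bonds.

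\smallskip

Section \ref{framework} describes the model and Section \ref{results} states the results. Section \ref{reduction} embeds a combinatorial game in the control problem, from which Section \ref{lower} deduces the lower bounds. Section \ref{scheme} gives the numerical scheme, and Section \ref{limits} discusses the scope of the results.

\section{The framework}\label{framework}

\subsection{General framework}

Period $i$ is the interval $(i,i+1]$, for $0\le i<T$. An \emph{instance} consists of:
\begin{itemize}
\item integers $\kappa\ge1$ and $1\le\ell\le T$, a loss $\beta\ge0$ per catastrophe and a payoff $F\ge0$ per bond;
\item nonnegative functions $\Lambda$, $\nu$, $r$ and $\mu(\cdot,y)$, $y\in\{-1,1\}$, which are constant on each period;
\item issue costs $H(\cdot,y)\ge0$, continuous and affine between consecutive multiples of $1/2$.
\end{itemize}
Here $r$ is the coupon rate and $\mu$ is the premium rate. The data are rational, and $\mathfrak b$ denotes the largest number of binary digits of one of them. The size of the instance is $\kappa+T\mathfrak b$.

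Catastrophes are counted by a process $N$. The market state $Y$ is right-continuous and starts from $Y_0=1$. At each \emph{market shock}, it is replaced by an independent uniform element of $\{-1,1\}$. Shocks do not trigger the bonds. We consider two clocks.
\begin{itemize}
\item With the \emph{continuous clock}, catastrophes and shocks are independent Poisson processes of intensities $\Lambda$ and $\nu$.
\item With the \emph{discrete clock}, $\Lambda,\nu\le1$. A catastrophe and a shock occur at the end of each period with probabilities $\Lambda$ and $\nu$, all independently. Bonds are issued at integer dates only.
\end{itemize}
The filtration $(\mathcal F_t)$ is generated by these events and by $Y$.

\subsection{The control and the output process}

A control $\phi=(\tau_i)_{i\ge1}$ is a non-decreasing sequence of stopping times with values in $[0,T)\cup\{+\infty\}$. The $i$-th bond ends at
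\[
\vartheta_i:=\inf\{t>\tau_i:\Delta N_t=1\}\wedge(\tau_i+\ell).
\]
The control is admissible if the number of running bonds satisfies
\[
n_t:=\sum_{i\ge1}\1_{\{\tau_i<t\le\vartheta_i\}}\le\kappa,\qquad t\le T.
\]
The process $n$ is predictable. The insurer starts with no bond, and its terminal cash is
\begin{equation}\label{X}
X_T:=\int_0^T[\mu(t,Y_{t-})-r(t)n_t]\,dt-\int_{(0,T]}(\beta-Fn_t)\,dN_t-\sum_{\tau_i<T}H(\tau_i,Y_{\tau_i}).
\end{equation}

Put each new bond in the first free one of $\kappa$ slots. In a given slot, every bond but the last either matures or is triggered before $T$. Hence
\begin{equation}\label{count}
\#\{i:\tau_i<T\}\le\kappa(\lceil T/\ell\rceil+N_T).
\end{equation}

\begin{remark}
With the continuous clock, this is the model of \cite{baradel} with known parameters, one admissible bond and the state $(X,Y)$. It differs in two respects: the rates, including the relative frequencies of the events, are step functions of time, and the utility below is not truncated. The discrete clock corresponds to its time discretization.
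\end{remark}

\subsection{Gain function}

For a strictly increasing concave utility $g:\mathbb R\to\mathbb R$, the expected gain and the optimal certainty equivalent are
\[
J(\phi):=\E[g(X_T)],\qquad \vr_\kappa:=\sup_\phi g^{-1}(J(\phi)).
\]
A control is $\varepsilon$-optimal if $g^{-1}(J(\phi))\ge\vr_\kappa-\varepsilon$. The utility is fixed, and is not part of the instance.

\begin{Assumption}\label{ass}
The function $g$ is strictly increasing and concave. It is twice differentiable at $0$, with $g''(0)<0$, and $|g(x)|\le Ce^{C|x|}$ for some constant $C$.
\end{Assumption}

By \eqref{count}, $g(X_T)$ is then integrable. An increasing affine transformation of $g$ does not change $\vr_\kappa$, so we take $g(0)=0$ and $g'(0)=1$. The function $\psi(x):=x-g(x)$ is convex and nonnegative. By Taylor's formula and convexity, there are positive integers $1/c_g$ and $C_g$ such that
\begin{align}
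\psi(x)&\ge c_g\min\{|x|,x^2\}, && x\in\mathbb R,\label{g1}\\
g(-x)&\ge-C_g\,x\,e^{C_gx}, && x\ge0,\label{g2}\\
g(-x)&\ge-\tfrac54x, && 0\le x\le c_g.\label{g3}
\end{align}
We set $\varepsilon_g:=c_g/1024$.

\section{Complexity characterization}\label{results}

We start with the case in which $\kappa$ plays no role. Let $\vr_0$ be the value when no bond can be issued.

\begin{proposition}\label{neutral}
If $g(x)=x$, then $\vr_\kappa=\vr_0+\kappa(\vr_1-\vr_0)$. With the discrete clock, this number can be computed in polynomial time.
\end{proposition}

\begin{proof}
The slots split an admissible control into $\kappa$ controls with one bond at a time, and \eqref{X} is additive in the bonds. This gives one inequality. For the other one, use the same control in all the slots. With the discrete clock, $\vr_1$ is given by backward induction on the date, the market state and the age of the bond.
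\end{proof}

Recall that PSPACE is the class of problems that can be solved with polynomial memory. The class MA consists of the problems whose positive instances have a short certificate that can be checked in randomized polynomial time. It lies between NP and PSPACE, and is believed to differ from PSPACE. SETH \cite{ip} states that there is no $\alpha>0$ such that, for every $k$, the satisfiability of $k$-CNF formulas in $q$ variables can be decided in time $O(2^{(1-\alpha)q})$.

We call an instance \emph{fair} if $r=\Lambda F$ and $\beta=\kappa F$. The coupon then equals the expected payoff rate, and $\kappa$ bonds cover the loss exactly.

\begin{theorem}\label{pspace}
Let Assumption \ref{ass} hold. The following statements are true even for fair instances.
\begin{itemize}
\item[(i)] With either clock, computing $\vr_\kappa$ within $\varepsilon_g$ is PSPACE-hard.
\item[(ii)] With either clock, computing $\vr_\kappa$ within $\varepsilon_g/T^2$ is PSPACE-hard, even if $\kappa\le T$ and all numerators and denominators in the data are $O(T^3)$.
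\item[(iii)] With the discrete clock, suppose that every instance has an $\varepsilon_g$-optimal control which is computed from the observed history by a Boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{itemize}
\end{theorem}

By (ii), no algorithm is polynomial in $\kappa$, $T$, the inverse accuracy and the magnitude of the data, unless $\mathrm P=\mathrm{PSPACE}$. Part (iii) allows unlimited offline computation. It applies to neural networks of polynomial size and precision, however they are trained.

Our second result concerns a fixed number of bonds. Running times refer to a random access machine.

\begin{theorem}\label{exponent}
Fix $\kappa\ge2$.
\begin{itemize}
\item[(i)] Let $g(x)=(1-e^{-\gamma x})/\gamma$ with $\gamma>0$ rational. With the discrete clock, $\vr_\kappa$ can be computed within $\varepsilon\in(0,1)$ in time
\[
T\,\ell^{\kappa-1}\,\poly\big(\mathfrak b,\log T,\log(1/\varepsilon)\big).
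\]
\item[(ii)] Let Assumption \ref{ass} and SETH hold, and let $\alpha>0$. With either clock, no algorithm computes $\vr_\kappa$ within $\varepsilon_g$ on all fair instances in time $T^{\kappa-\alpha}\poly(\mathfrak b)$.
\end{itemize}
\end{theorem}

Since $\ell\le T$, the optimal exponent for exponential utility and the discrete clock is exactly $\kappa$ under SETH.

\section{Reduction from a calendar game}\label{reduction}

\subsection{The game}

\begin{definition}
A calendar game is given by integers $\kappa\ge1$, $\ell\ge3$, $R\ge1$ and, for each round $0\le k<R$, by
\begin{itemize}
\item a set $O_k\subset\{0,\dots,\ell-3\}$, called the off-season;
\item two non-empty sets $G_k^{1},G_k^{-1}\subset\mathbf L:=\{0,\dots,\ell-2\}$ of allowed positions;
\item a test, made of a set $B_k\subset\mathbf L$ and a number $b_k\in\{0,\dots,\kappa\}$.
\end{itemize}
We require that $B_k=\emptyset$ and $b_k=0$ whenever $k=0$ or $O_k\ne\emptyset$.

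There are $\kappa$ tokens, initially at position $0$. In round $k$, a sign $\xi_k$ is revealed, where $\xi_0=1$ and $\xi_1,\xi_2,\dots$ are independent fair signs. The player then moves each token from its position $p$ to some $p'\ge p$ such that $\{p,\dots,p'-1\}\subset O_k$. The player wins if, after each round $k$, all the tokens are in $G_k^{\xi_k}$ and exactly $b_k$ of them are in $B_k$. The value $w$ is the maximal probability of winning.
\end{definition}

A round will last one maturity, and a token will be the issue date of a slot modulo $\ell$. From now on, Assumption \ref{ass} holds and $Q:=2\kappa R$.

\begin{proposition}\label{embedding}
Consider a calendar game of value $w$. Let $\eta\in\{1,1/Q\}$ and $\varepsilon:=\varepsilon_g\eta^2$. For either clock, one can construct, in time $T\poly(Q,\log T)$, a fair instance with the same $\kappa$ and $\ell$ and with $T=R\ell$, such that:
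\begin{itemize}
\item[(i)] if $w=1$, some control satisfies $J(\phi)\ge-\varepsilon$;
\item[(ii)] every control $\phi$ induces a strategy in the game, whose probability of winning $w(\phi)\le w$ satisfies
\[
J(\phi)\le\varepsilon-12\varepsilon\,(1-w(\phi)).
\]
\end{itemize}
If $\eta=1$, then $\mathfrak b=O(Q+\log T)$. If $\eta=1/Q$, all numerators and denominators are $O(TQ^2)$.
\end{proposition}

Since $g(-\varepsilon)\le-\varepsilon$ and, by \eqref{g3}, $g(-4\varepsilon)\ge-5\varepsilon$, this gives
\begin{equation}\label{gap}
w=1\ \Longrightarrow\ \vr_\kappa\ge-\varepsilon,\qquad\qquad w\le\tfrac12\ \Longrightarrow\ \vr_\kappa\le-4\varepsilon.
\end{equation}
We prove the proposition in the next three subsections, for both clocks at once.

\subsection{The associated instance}

Let $\delta$ be the largest power of $1/2$ such that
\begin{equation}\label{delta}
\delta\,T\,3^{3C_g\eta Q}\le\frac{\varepsilon}{9C_g\eta Q},
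\end{equation}
and set
\[
\omega:=\frac{4\eta Q}{c_g},\qquad F:=\frac\omega\delta,\qquad\beta:=\kappa F.
\]
Since $\eta Q\ge1$ and $\kappa\delta T\le1/4$, we have
\begin{equation}\label{F}
F\ge2,\qquad\kappa\omega T+\eta Q\le F/2.
\end{equation}

Round $k$ is the interval $(k\ell,(k+1)\ell]$. The \emph{season} $\mathcal S$ is the union of the periods $k\ell+i$ with $0\le k<R$, $0\le i<\ell$ and $i\notin O_k$. It contains the last two periods of every round. We take
\[
\Lambda:=\delta\1_{\mathcal S},\qquad r:=\omega\1_{\mathcal S}.
\]
Shocks occur only in the last period of each round. In that period, $\nu:=\log_2(1/\delta)$ for the continuous clock and $\nu:=1$ for the discrete clock. Thus $Y$ is equal to $\xi_k:=Y_{k\ell}$ on $[k\ell,(k+1)\ell-1]$.

For $p\in[0,\ell-1]$, let $f_k(p)$ be the linear interpolation of $\1_{B_k}$ between integers, and let
\[
d_k^y(p):=\min\{\tfrac12,\mathrm{dist}(p,G_k^y)\}.
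\]
The issue cost and the premium rate are
\begin{align*}
H(k\ell+p,y)&:=\eta\,[1+y f_k(p)+d_k^y(p)], && p\in[0,\ell-1],\\
\mu(t,y)&:=\kappa r(t)+\eta\sum_{k<R}(\kappa+yb_k)\1_{(k\ell,k\ell+1]}(t).
\end{align*}
On the last period of a round, $H$ is interpolated linearly, and it is constant on $[T-1,T]$. We have $0\le H\le\frac52\eta$. The bounds on the data and on the time of construction follow from these formulas.

For any control, $X_T=M+Z$, where
\begin{align*}
M&:=\omega D-F\int_{(0,T]}(\kappa-n_t)\,dN_t,\qquad D:=\int_{\mathcal S}(\kappa-n_t)\,dt,\\
Z&:=\eta\sum_{k<R}(\kappa+\xi_kb_k)-\sum_{\tau_i<T}H(\tau_i,Y_{\tau_i}).
\end{align*}
The variable $D$ measures the lack of cover during the season. Since $n$ is predictable, $\E[M]=0$. By \eqref{count},
\begin{equation}\label{Z}
-\tfrac52\eta\kappa(R+N_T)\le Z\le\eta Q.
\end{equation}
We denote by $\zeta$ the date of the first catastrophe.

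\subsection{From a winning strategy to a control}

\begin{proof}[Proof of Proposition \ref{embedding} (i)]
Since $w=1$, some deterministic strategy wins for all sequences of signs. Before $\zeta$, issue in round $k$ one bond at the date $k\ell+p$ for each token that this strategy puts at $p$. From $\zeta$ on, fill every slot as soon as it is free.

Before $\zeta$, a slot is empty only while its token crosses $O_k$. Hence $n=\kappa$ on $\mathcal S$, and $M=0$. If $N_T=0$, the bonds of round $k$ cost $\eta(\kappa+\xi_kb_k)$ in total, so that $X_T=Z=0$. If $N_T\ge1$, then $X_T\ge-3\eta QN_T$ by \eqref{Z}.

For both clocks, $\Prob(N_T=j)\le(\delta T)^j/j!$. Set $a:=\delta Te^{3C_g\eta Q}$. By \eqref{g2} and \eqref{delta},
\[
J(\phi)\ge-3C_g\eta Q\sum_{j\ge1}\frac{j\,a^j}{j!}=-3C_g\eta Q\,ae^a\ge-\frac e3\,\varepsilon\ge-\varepsilon.\qedhere
\]
\end{proof}

\subsection{From a control to a strategy}

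\begin{proof}[Proof of Proposition \ref{embedding} (ii)]
Fix an admissible control. Let $\Omega_\circ$ be the event that $N_T=0$ and that the last period of each round contains a shock. By \eqref{delta},
\begin{equation}\label{bad}
\Prob(\Omega_\circ^c)\le\delta T+\delta R\le\frac{\varepsilon}{\eta Q}\le\frac14.
\end{equation}
Write $\Prob_\circ:=\Prob(\cdot\mid\Omega_\circ)$ and $\mathcal G_k:=\mathcal F_{(k+1)\ell-1}$. The conditioning acts separately on each period. Therefore, under $\Prob_\circ$, $\xi_k$ is a fair sign independent of $\mathcal G_{k-1}$ for $k\ge1$.

\smallskip
\textbf{Step 1.} We bound the cost of being uncovered. On $\{\zeta\le T,\ n_\zeta<\kappa\}$, \eqref{F} and \eqref{Z} give
\[
X_T\le\kappa\omega T+\eta Q-F(\kappa-n_\zeta)\le-\tfrac12F(\kappa-n_\zeta)\le-1.
\]
By \eqref{g1} and the compensation formula,
\begin{align*}
\E[\psi(X_T)\1_{\{\zeta\le T\}}]&\ge\frac{c_gF}2\,\E[(\kappa-n_\zeta)\1_{\{\zeta\le T\}}]\\
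&=\frac{c_g\omega}2\,\E\int_0^{\zeta\wedge T}\1_{\mathcal S}(t)(\kappa-n_t)\,dt\ \ge\ 2\eta Q\,\E[D\1_{\Omega_\circ}].
\end{align*}
Since $J(\phi)=\E[Z]-\E[\psi(X_T)]$, we deduce from \eqref{Z} and \eqref{bad} that
\begin{equation}\label{step1}
J(\phi)\le\varepsilon+\Prob(\Omega_\circ)\,\E_\circ[\Gamma],\qquad\Gamma:=Z-\psi(X_T)-2\eta QD.
\end{equation}

\textbf{Step 2.} We describe the calendar on $\Omega_\circ$. No bond is triggered, so admissibility gives $\tau_{i+\kappa}\ge\tau_i+\ell$. For $1\le j\le\kappa$, set
\[
p_{j,-1}:=0,\qquad p_{j,k}:=\tau_{k\kappa+j}-k\ell,\quad k\ge0.
\]
This sequence is non-decreasing in $k$. Assign the bond $k\kappa+j$ to slot $j$. This slot is then empty on the intervals $(k\ell+p_{j,k-1},\,k\ell+p_{j,k}]$.

Suppose that $p_{j,k}\ge\ell-1$ for some $k<R$. Then slot $j$ has crossed the positions $(\ell-2,\ell-1]$ while empty, possibly over several rounds. These positions are always in season, so $D\ge1$. Hence, on $\{D<1\}$, each slot issues exactly one bond at a date $k\ell+p_{j,k}$ with $0\le p_{j,k}<\ell-1$, for each $k<R$, and no other bond.

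For $1\le k<R$, define
\[
e_k:=\Big(b_k-\sum_{j=1}^\kappa f_k(p_{j,k-1})\Big)\1_{\{\tau_{k\kappa}<k\ell-1\}},\qquad S_k:=\sum_{i=1}^k\xi_ie_i,
\]
with $S_0:=0$ and $S:=S_{R-1}$. The variable $e_k$ is $\mathcal G_{k-1}$-measurable and $|e_k|\le\kappa$. Thus $(S_k)$ is a $\Prob_\circ$-martingale, and $|S|\le Q/2$. We also set
\[
\Pi:=\1_{\{D<1\}}\sum_{k<R}\sum_{j=1}^\kappa d_k^{\xi_k}(p_{j,k}).
\]
On $\{D<1\}$,
\[
Z=\eta\sum_{k<R}\xi_k\Big(b_k-\sum_{j=1}^\kappa f_k(p_{j,k})\Big)-\eta\Pi.
\]
The terms with $k=0$ or $O_k\ne\emptyset$ vanish. Any other round lies entirely in the season, and contributes $\sum_j(p_{j,k}-p_{j,k-1})$ to $D$. Since $f_k$ is $1$-Lipschitz,
\begin{equation}\label{step2}
|Z-\eta S+\eta\Pi|\le\eta D\qquad\text{on }\Omega_\circ\cap\{D<1\}.
\end{equation}

\textbf{Step 3.} We estimate $\Gamma$. Let $\theta:=c_g\eta/8\le1/8$ and $\chi(x):=\theta(|x|-\eta/8)^+$. This function is convex and $\theta$-Lipschitz, and $\chi\le\psi$ by \eqref{g1}. We claim that, on $\Omega_\circ$,
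\begin{equation}\label{step3}
\Gamma\le\eta S-\chi(\eta S)-\tfrac\eta2\min\{1,\Pi+D\}.
\end{equation}
If $D\ge1$, the left-hand side is at most $-\eta Q$. The right-hand side is at least $-\eta Q(\frac12+\frac1{16}+\frac14)$, because $Q\ge2$.

If $D<1$, we use $X_T=Z+\omega D$ and \eqref{step2} to get
\[
\Gamma\le\eta S-\chi(\eta S)-(1-\theta)\eta\Pi-\big[2\eta Q-\theta\omega-(1+\theta)\eta\big]D.
\]
As $\theta\omega\le\eta Q/2$, the bracket is larger than $\eta/2$. This proves \eqref{step3}.

Now let
\[
\mathcal W:=\{\Pi+D<\tfrac14\}\cap\{\max_k|S_k|<\tfrac14\}.
\]
Doob's inequality for the submartingale $\chi(\eta S_k)$ gives
\[
\E_\circ[\chi(\eta S)]\ge\frac{\theta\eta}8\,\Prob_\circ\big(\max_k|S_k|\ge\tfrac14\big).
\]
Since $\E_\circ[S]=0$ and $\theta\eta/8=16\varepsilon$, \eqref{step3} implies that $\E_\circ[\Gamma]\le-16\varepsilon\,\Prob_\circ(\mathcal W^c)$. Together with \eqref{bad} and \eqref{step1}, this yields
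\begin{equation}\label{step3b}
J(\phi)\le\varepsilon-12\varepsilon\,\Prob_\circ(\mathcal W^c).
\end{equation}

\textbf{Step 4.} We define the strategy. In round $k$, put token $j$ at the integer $\hat p_{j,k}$ nearest to $p_{j,k}$, with ties rounded down. If $p_{j,k}\ge\ell-1$, or if the move is illegal, the play is lost. These decisions are $\mathcal G_k$-measurable, and the next sign is independent of $\mathcal G_k$ under $\Prob_\circ$. By backward induction, the probability $w(\phi)$ of winning is at most $w$.

It remains to check that the strategy wins on $\mathcal W$. There, the rounding errors add up to $\Pi<1/4$, and $\hat p_{j,k}\in G_k^{\xi_k}$. Rounding preserves the order, so $\hat p_{j,k}\ge\hat p_{j,k-1}$.

Suppose that $\hat p_{j,k-1}\le i<\hat p_{j,k}$ with $i\notin O_k$. Then slot $j$ is empty for more than $3/4$ of the period $k\ell+i$, which is in season. This contradicts $D<1/4$, so all the moves are legal.

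Finally, in a round $k\ge1$ with $O_k=\emptyset$, the tokens do not move, and
\[
\Big|b_k-\sum_j\1_{B_k}(\hat p_{j,k})\Big|\le|e_k|+\Pi<\tfrac12+\tfrac14 .
\]
The left-hand side is an integer, so the test is passed. Thus $w(\phi)\ge\Prob_\circ(\mathcal W)$, and \eqref{step3b} concludes the proof.
\end{proof}

\begin{remark}\label{spread}
In the example of \cite{baradel}, the market acts on a coupon that is fixed at issue. The lower bounds also hold in this form. Let a bond issued at $\tau$ pay the spread $H(\tau,Y_\tau)/\ell$ while it runs, instead of an issue cost. Add a last round, entirely in season, with $H=0$ and $\mu=\kappa r$. The bounds \eqref{Z} still hold. On $\Omega_\circ\cap\{D<1\}$, each bond of the first $R$ rounds pays its spread in full, so $Z$ is unchanged. The same proof applies, with $T=(R+1)\ell$.
\end{remark}

\section{Proof of the lower bounds}\label{lower}

We now build two calendar games. Unless stated otherwise, a round has $O_k=B_k=\emptyset$, $b_k=0$ and $G_k^{\pm1}=\mathbf L$.

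\subsection{A growing number of bonds}

A \emph{stochastic formula} is a 3-CNF formula whose variables are ordered and are each marked as chosen or random. The variables are set one after the other: a chosen one by the player, who sees the previous ones, and a random one by a fair coin. The value of the formula is the maximal probability that it is satisfied.

We use the following form of Shamir's theorem \cite{shamir}, see also \cite{cfls}.

\begin{quote}
\emph{It is PSPACE-hard to distinguish the stochastic formulas of value $1$ from those of value at most $1/2$.}
\end{quote}

Indeed, every language in PSPACE has an interactive proof with public coins and perfect completeness. The final computation of the verifier can be written as a 3-CNF formula, with auxiliary variables that are chosen last.

\begin{proof}[Proof of Theorem \ref{pspace}]
\textbf{Step 1.} Take a stochastic formula. We may assume that the literals of each clause involve distinct variables. For each clause, append two chosen variables $s,s'$ at the end of the order. The clause holds if and only if they can be set so that
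\begin{equation}\label{clause}
\#\{\text{true literals of the clause}\}+s+s'=3.
\end{equation}
Let $x_1,\dots,x_\kappa$ be all the variables, and let $\ell:=2\kappa+3$. The positions $2j$ and $2j+1$ will stand for $x_j=0$ and $x_j=1$. The rounds are as follows.
\begin{itemize}
\item In round $0$, $O_0=\{0,\dots,\ell-3\}$, so that the tokens are placed freely.
\item For each $j$, one round has $B=\{2j\}$ and $b=1$. This forces one token on each of the positions $2,4,\dots,2\kappa$.
\item For $j=1,\dots,\kappa$ in this order, one round has $O=\{2j\}$. Only the token at $2j$ can move, and only to $2j+1$. If $x_j$ is random, we take $G^1=\mathbf L\setminus\{2j\}$ and $G^{-1}=\mathbf L\setminus\{2j+1\}$, so that the sign dictates the move.
\item For each clause, one round has $b=3$. Its set $B$ consists of the positions that make a literal of the clause true, and of those that stand for $s=1$ and $s'=1$. This tests \eqref{clause}.
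\end{itemize}
The signs of the other rounds have no effect on the game. Its value is therefore the value of the formula.

\smallskip
\textbf{Step 2.} By \eqref{gap}, an approximation of $\vr_\kappa$ within $\varepsilon$ separates $w=1$ from $w\le1/2$. The choice $\eta=1$ proves (i). The choice $\eta=1/Q$ proves (ii), because $Q\le T$.

\smallskip
\textbf{Step 3.} For (iii), take $\eta=1$ and use the circuit as a certificate. The verifier runs it on a history with no catastrophe and with independent fair signs. It accepts if the issue dates give a winning play.

If $w\le1/2$, any circuit is accepted with probability at most $1/2$. If $w=1$, an $\varepsilon_g$-optimal control satisfies $J(\phi)\ge g(-2\varepsilon_g)\ge-\frac52\varepsilon_g$ by \eqref{gap} and \eqref{g3}. Proposition \ref{embedding} (ii) then gives $w(\phi)\ge17/24$. Repeating the experiment a fixed number of times, we obtain $\mathrm{PSPACE}\subset\mathrm{MA}$.
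\end{proof}

\subsection{A fixed number of bonds}

To reach the exponent $\kappa$, no bond can be spent on auxiliary variables. Each token will carry both a permanent label and a bit that can be rewritten.

\begin{proof}[Proof of Theorem \ref{exponent} (ii)]
We may assume that $\alpha<1$. Take a CNF formula with $q$ variables and $m$ clauses. As in \cite{williams,patrascu}, split the variables into $\kappa$ groups of size at most $\lceil q/\kappa\rceil$.

To each group and each assignment of its variables, associate a \emph{cell} of $2m+1$ consecutive positions, with offsets $0,\dots,2m$. Choose $\ell$ so that these cells partition $\mathbf L$. The rounds are as follows.
\begin{itemize}
\item In round $0$, $O_0=\{0,\dots,\ell-3\}$, and $G_0^{\pm1}$ consists of the positions of offset $0$.
\item For each group, one round tests that exactly one token lies in the cells of this group.
\item For $i=1,\dots,m$, there are two rounds. In the first one, $O$ consists of the offsets $0,\dots,2i-1$ of all the cells. The allowed positions are the offset $2i-1$ of every cell, and the offset $2i$ of the cells whose assignment satisfies a literal of clause $i$. The second round tests that exactly one token has offset $2i$.
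\end{itemize}
After round $0$, the offset $2m$ is never in the off-season, so no token leaves its cell. The tokens thus define one assignment of all the variables.

Before the two rounds of clause $i$, all offsets are at most $2i-2$. These two rounds can be passed if and only if some token lies in a cell that satisfies the clause. Hence $w=1$ if the formula is satisfiable, and $w=0$ otherwise.

Here $R=1+\kappa+2m$ and $\ell=O(m2^{q/\kappa})$. With $\eta=1$, Proposition \ref{embedding} gives
\[
T=O(m^22^{q/\kappa}),\qquad\mathfrak b=O(m+q).
\]
By \eqref{gap}, an algorithm as in the statement would decide satisfiability in time
\[
2^{(1-\alpha/\kappa)q}\,\poly(q,m),
\]
the construction included. For $k$-CNF formulas, $m$ is polynomial in $q$. This contradicts SETH.
\end{proof}

\section{Numerical scheme}\label{scheme}

We prove Theorem \ref{exponent} (i) in a larger model, which allows several layers.

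Let $\mathbf A$ be a finite set of bond types, $\mathbf U$ a finite set of events (including the absence of an event), and $\mathbf Y$ a finite set of states. A state may contain a discretized price factor and a discretized posterior. Issuing type $a$ at date $i$ in state $y$ costs $H_i(y,a)$.

During period $i$, the event $u$ occurs and the state moves from $y$ to $y'$ with probability $\pi_i(y;u,y')$. The event ends the bonds whose type lies in a given set $\mathbf A_u$. The insurer receives $x_i(y,u,y',\mathbf n)$, where $\mathbf n\in\mathbb N^{\mathbf A}$ counts the running bonds of each type. The discrete clock of Section \ref{framework} is the case of one type, two events and two states.

\begin{proposition}\label{fast}
Fix $\kappa\ge1$, $\mathbf A$, $\mathbf U$, $\mathbf Y$ and an exponential utility with rational parameter $\gamma>0$. The optimal certainty equivalent can be computed within $\varepsilon\in(0,1)$ with $O(T\ell^{\kappa-1}\log(2\ell))$ operations on floating point numbers of $O(\mathfrak b+\log(2T/\varepsilon))$ digits.
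\end{proposition}

No decision is taken while all the slots are occupied. This is visible in the equations of \cite{baradel} and \cite{bruder}. The additional point below is that the evolution of such a book, including the events that end only a part of it, can be read from a table which involves $\kappa-1$ bonds.

\begin{proof}
\textbf{Step 1.} A \emph{book} at date $i$ is a multiset $c$ of at most $\kappa$ pairs $(a,e)$, where $e\in\{i+1,\dots,i+\ell\}$ is the expiry date. It is \emph{full} if it has $\kappa$ elements. We write $\mathbf n(c)$ for its vector of types, $c^u$ for the bonds that survive the event $u$, and $c_{>s}$ for those with $e>s$.

Let $W_i(c)\in\mathbb R_+^{\mathbf Y}$ be the minimal expectation of $\exp(-\gamma\times\text{future cash flows})$, as a function of the current state. Then $W_T=1$, and the certainty equivalent is $-\gamma^{-1}\log W_0(\emptyset)$, evaluated at the initial state. With the matrices
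\[
K_i^{\mathbf n,u}(y,y'):=\pi_i(y;u,y')\,e^{-\gamma x_i(y,u,y',\mathbf n)},
\]
dynamic programming gives, componentwise,
\begin{equation}\label{dp}
W_i(c)=\min\Big\{\sum_uK_i^{\mathbf n(c),u}\,W_{i+1}(c^u_{>i+1}),\ \min_a e^{\gamma H_i(\cdot,a)}\,W_i\big(c+(a,i+\ell)\big)\Big\}.
\end{equation}
The second term is absent if $c$ is full.

We store $W_i(c)$ only for the $O(\ell^{\kappa-1})$ books that are not full, and compute it by decreasing size of $c$. The only other values needed in \eqref{dp} are those of the full books that contain a bond issued at date $i$. There are also $O(\ell^{\kappa-1})$ of them.

\smallskip
\textbf{Step 2.} Let $c$ be full at date $i$, and let $\mathbf n:=\mathbf n(c)$. Let $e$ be the minimum of $T$ and of its expiry dates. Whether $c^u=c$ depends only on $\mathbf n$ and $u$. Define
\[
P_s^{\mathbf n}:=\sum_{u:\,c^u=c}K_s^{\mathbf n,u},\qquad P^{\mathbf n}_{[i,s)}:=P_i^{\mathbf n}\cdots P_{s-1}^{\mathbf n},
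\]
where an empty product is the identity. For a book $c'$ which is not full, define
\[
\Sigma^{\mathbf n,u}_{[i,e)}(c'):=\sum_{s=i}^{e-1}P^{\mathbf n}_{[i,s)}\,K_s^{\mathbf n,u}\,W_{s+1}(c'_{>s+1}).
\]
Iterating \eqref{dp} until a bond ends or the horizon is reached, we get
\begin{equation}\label{full}
W_i(c)=P^{\mathbf n}_{[i,e)}W_e(c_{>e})+\sum_{u:\,c^u\ne c}\Sigma^{\mathbf n,u}_{[i,e)}(c^u).
\end{equation}
No full book appears on the right-hand side, except at date $T$, where $W_T=1$. Moreover, for $i<m<e$,
\begin{equation}\label{split}
P^{\mathbf n}_{[i,e)}=P^{\mathbf n}_{[i,m)}P^{\mathbf n}_{[m,e)},\qquad
\Sigma^{\mathbf n,u}_{[i,e)}(c')=\Sigma^{\mathbf n,u}_{[i,m)}(c')+P^{\mathbf n}_{[i,m)}\,\Sigma^{\mathbf n,u}_{[m,e)}(c'_{>m}).
\end{equation}

\textbf{Step 3.} We tabulate $P_I^{\mathbf n}$ and $\Sigma_I^{\mathbf n,u}(c')$ for the dyadic intervals $I=[h2^j,(h+1)2^j)\subset[0,T)$ with $1\le2^j\le\ell$, and for the books $c'$ at the left end of $I$ which are not full. There are at most $2T$ such intervals, hence $O(T\ell^{\kappa-1})$ entries.

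By \eqref{split}, each entry costs $O(1)$ operations. The entries of an interval that starts at $i$ only involve $W_s$ for $s>i$. They can thus be computed at date $i$ of the backward induction, by increasing length and before $W_i$.

An interval $[i,e)$ of length at most $\ell$ is a disjoint union of $O(\log(2\ell))$ dyadic intervals. So \eqref{full} costs $O(\log(2\ell))$ operations, and the announced total follows.

\smallskip
\textbf{Step 4.} Apart from the initial exponentials and the final logarithm, we only take sums, products and minima of nonnegative numbers. Measure the error on a positive number $z$ by $|\log(\tilde z/z)|$; zeros are computed exactly. Up to one rounding, the error of a sum or of a minimum is at most the largest error of its terms, and the error of a product is at most the sum of the errors.

By induction, $P_I^{\mathbf n}$ carries $O(|I|)$ roundings and $W_i$ carries $O((T-i)\log(2\ell))$ of them. Mantissas of $O(\log(2T/\varepsilon))$ digits are therefore sufficient. The exponents have $O(\mathfrak b+\log(2T))$ digits.
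\end{proof}

Each of these operations, as well as each exponential and logarithm, takes a time polynomial in the number of digits. This proves Theorem \ref{exponent} (i).

\begin{remark}
In the model of Section \ref{framework}, a depth-first evaluation of \eqref{dp} has depth $O(\kappa T)$ and uses polynomial memory, even when $\kappa$ is part of the input. For exponential utility and the discrete clock, Theorem \ref{pspace} (i) is thus matched by an algorithm in polynomial space.
\end{remark}

\section{Benefits and limits}\label{limits}

The results locate a source of difficulty in \cite{baradel}. Without learning and with a single layer, risk aversion and the renewal calendar already make the problem hard. Under the stated hypotheses from complexity theory, a general method cannot be both accurate and polynomial in $\kappa$. It has to use some further property of the season or of the prices.

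On the positive side, the last bond need not be stored. With one type of bond, weekly dates and a maturity of three years, there are $\binom{159}{3}=657\,359$ books per date and per state for $\kappa=3$. Only $\binom{158}{2}=12\,403$ of them are not full, which is the number of books for $\kappa=2$. The scheme also keeps the auxiliary tables of Section \ref{scheme}. We have not implemented it.

The lower bounds are worst-case statements. Their seasons and price curves are designed for the proof, and we do not claim that the Florida calibration of \cite{baradel} is hard. In Theorem \ref{pspace} (i), the catastrophes are exponentially rare and exponentially large; part (ii) avoids this at the price of an inverse polynomial accuracy. The notional is fixed, as in the example of \cite{baradel}, and we do not treat a divisible notional without a limit on the number of bonds. Finally, the lower bounds hold for both clocks, but the matching upper bound is proved only for exponential utility in discrete time.

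\begin{thebibliography}{10}

\bibitem{baradel}
Nicolas Baradel.
\newblock Optimal control under uncertainty: Application to the issue of CAT bonds.
\newblock arXiv:1809.09545, 2018.

\bibitem{bruder}
Benjamin Bruder and Huy\^en Pham.
\newblock Impulse control problem on finite horizon with execution delay.
\newblock {\em Stochastic Processes and their Applications}, 119(5):1436--1469, 2009.

\bibitem{chow}
Chee-Seng Chow and John N. Tsitsiklis.
\newblock The complexity of dynamic programming.
\newblock {\em Journal of Complexity}, 5(4):466--488, 1989.

\bibitem{cfls}
Anne Condon, Joan Feigenbaum, Carsten Lund, and Peter Shor.
\newblock Random debaters and the hardness of approximating stochastic functions.
\newblock {\em SIAM Journal on Computing}, 26(2):369--400, 1997.

\bibitem{cummins}
J. David Cummins.
\newblock CAT bonds and other risk-linked securities: state of the market and recent developments.
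\newblock {\em Risk Management and Insurance Review}, 11(1):23--47, 2008.

\bibitem{halman}
Nir Halman, Diego Klabjan, Mohamed Mostagir, Jim Orlin, and David Simchi-Levi.
\newblock A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand.
\newblock {\em Mathematics of Operations Research}, 34(3):674--685, 2009.

\bibitem{ip}
Russell Impagliazzo and Ramamohan Paturi.
\newblock On the complexity of $k$-SAT.
\newblock {\em Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{mannor}
Shie Mannor and John N. Tsitsiklis.
\newblock Algorithmic aspects of mean-variance optimization in Markov decision processes.
\newblock {\em European Journal of Operational Research}, 231(3):645--653, 2013.

\bibitem{medina}
Andres Medina and Wei Wei.
\newblock Optimal catastrophe bond design and its applications to climate change risk.
\newblock arXiv:2610.03793, 2026.

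\bibitem{moseley}
Benjamin Moseley, Kirk Pruhs, Marc Uetz, and Rudy Zhou.
\newblock Minimizing completion times of stochastic jobs on parallel machines is hard.
\newblock arXiv:2601.17425, 2026.

\bibitem{papadimitriou}
Christos H. Papadimitriou.
\newblock Games against nature.
\newblock {\em Journal of Computer and System Sciences}, 31(2):288--301, 1985.

\bibitem{pt}
Christos H. Papadimitriou and John N. Tsitsiklis.
\newblock The complexity of optimal queuing network control.
\newblock {\em Mathematics of Operations Research}, 24(2):293--305, 1999.

\bibitem{patrascu}
Mihai P\u{a}tra\c{s}cu and Ryan Williams.
\newblock On the possibility of faster SAT algorithms.
\newblock In {\em Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms}, pages 1065--1075, 2010.

\bibitem{shamir}
Adi Shamir.
\newblock IP = PSPACE.
\newblock {\em Journal of the ACM}, 39(4):869--877, 1992.

\bibitem{williams}
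Ryan Williams.
\newblock A new algorithm for optimal 2-constraint satisfaction and its implications.
\newblock {\em Theoretical Computer Science}, 348(2--3):357--365, 2005.

\end{thebibliography}

\end{document}
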